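# LIMITS OF DENSITY ESTIMATION FROM GROUPED DATA FOR A MIXED MEASURE WITH UNKNOWN JUMP POINTS AND LINES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We study the estimation of the continuous part of a planar distribution that also charges points and lines. Let $X_1,\dots,X_n$ be independent, with law

$$d\mu=f(x)\,dx+\sum_{j=1}^{q}a'_j\,\delta_{w_j}+\sum_{i=1}^{q'}\varphi_i(u)\,\delta_{(u,\,a_iu+b_i)}\,du. \tag{1}$$

The amplitudes $a'_j$ are nonnegative, and the $\varphi_i$ are nonnegative and uniformly continuous. In (Sabre, 2003), $f$ is estimated by a kernel method when the lines are known and the jump points are known or confined to small known blocks. For twice differentiable $f$, the bounds stated there correspond at best to an error of order $n^{-1/3}$. Sabre points out that the jumps are hard to locate, and recommends the method for small $q$ and $q'$. We ask how far these restrictions can be removed.

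With exact coordinates, the singular part reveals itself through ties and collinear triples. Kernel methods do not use such coincidences, and recorded measurements, such as those in Sabre's soil example, take finitely many values. We therefore suppose that each observation is reduced to one of $m$ classes. The statistician chooses the classes, which may have any shape and may change from one observation to the next.

This setting contains histograms and moving windows. It also contains a version of every kernel average $n^{-1}\sum k(X_i)$: rounding $k(X_i)$ at random to $0$ or $\pm\|k\|_\infty$ preserves the mean and gives variance at most $n^{-1}\|k\|_\infty\int|k|\,d\mu$. If the points and lines are known, we can set $k=0$ on them. Three classes then give the usual rate $n^{-s/(2s+2)}$ for $s$-Hölder $f$, whatever $q$ and $q'$ are.

Our goal is to find the price of unknown locations when $f$ is estimated at a point. The smoothness and the bounds $q,q'$ are known.

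* **Classes fixed in advance.** The sample size is in effect divided by at least
$$D=1+\frac{q^2+q'^3}{m}+\frac{q'^2}{\sqrt m},$$
up to logarithms of $q+q'$. Our lower bound is attained up to such logarithms if $q\le q'$ or $\max(q,m)\ge q'^2$. This includes points alone and lines alone. In particular, about $q^2+q'^4$ classes are needed to keep the usual rate.
* **Random or sequential classes.** For bounded $m$, the divisor is $1+q+q'^2$ up to constants. Randomly placed square windows attain it. Using earlier observations to locate the singular part brings no further gain.

The estimation of the continuous part of a mixed law goes back at least to (Akonom, 1978), and a test for locating jumps in (1) is given in (Sabre, 2010). Unknown atoms are treated in (Saha and Ramdas, 2025) by discarding ties, which requires exact data. The bounds for arbitrary contamination in (Liu and Gao, 2019), and under privacy in (Li, Berrett and Yu, 2023), do not tend to zero when the contaminating mass is fixed. Here that mass is unrestricted.

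Density estimation from $m$ classes without a singular part is studied in (Barnes, Han and Özgür, 2020) and (Acharya, Canonne, Singh and Tyagi, 2021). In the latter work, classes fixed in advance match the sequential lower bounds up to logarithms. Polynomial gains from shared randomness are known in testing; see (Acharya, Canonne and Tyagi, 2020) and (Szabó, Vuursteen and van Zanten, 2023). Model (1) produces such a gain for estimating one value of a density.

The closest lower bound is in (Carpentier, Delattre, Roquain and Verzelen, 2021). It concerns a Gaussian sequence with sparse positive contamination, which is the analogue of atoms seen through one given histogram. Like that work, we match moments, following (Lepski, Nemirovski and Spokoiny, 1999). Moment matching for private channels appears in (Issartel, 2026). To handle lines and all systems of classes, we adapt the weights of the hidden components to the classes and use the half derivative gained by the Radon transform (Natterer, 1986).

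Section 2 treats classes fixed in advance and gives a consequence for private observations. Section 3 treats random and sequential classes. Section 4 contains the proofs, and Section 5 gives an example.

## 2. ESTIMATION WITH CLASSES FIXED IN ADVANCE

*Notation.* Fix $s,L>0$ and put $r=\lceil s\rceil-1$. Let $\Sigma(s,L)$ consist of the nonnegative functions on $\mathbb R^2$ whose derivatives of order at most $r$ are bounded by $L$, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant $L$. Let $\mathcal M$ be the set of probability measures (1) with $f\in\Sigma(s,L)$. We estimate $f(0)$.

Throughout, $n\ge1$, $m\ge2$ and $q,q'\ge0$ are integers, and
$$\ell=\log(q+q'+3).$$
The letters $c,C$ denote positive constants that depend only on $s$ and $L$.

A *rule* is a family $Q=(Q_1,\dots,Q_m)$ of nonnegative Borel functions on $\mathbb R^2$ with sum one. It records the point $x$ in class $z$ with probability $Q_z(x)$. A partition corresponds to indicator functions. A *fixed design* is a deterministic list of rules $Q^1,\dots,Q^n$. They are applied independently to $X_1,\dots,X_n$, and only the resulting classes $Z_1,\dots,Z_n$ are observed. Put

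$$R^{\rm fix}=\inf_{\text{fixed designs}}\ \inf_{\hat\theta}\ \sup_{\mu\in\mathcal M}\big(\mathrm E(\hat\theta-f(0))^2\big)^{1/2},$$

$$\rho=\min\left\{1,\ \Big(\frac Dn\Big)^{\frac s{2s+2}}+\Big(\frac{q+q'}n\Big)^{\frac s{s+2}}\right\}.$$

### 2.1. *The lower bound*

**Theorem 2.1.** For all $n,m,q,q'$, we have $R^{\rm fix}\ge c\,\ell^{-3}\rho$.

### 2.2. *An estimate that does not use the locations*

Let $M=\lceil A(\sqrt m+\sqrt q+q')\rceil$, where $A$ is a large constant. Divide $[0,h)^2$ into $M^2$ equal half-open square cells. Split the cells into $G=\lceil M^2/(m-1)\rceil$ groups of at most $m-1$ cells, and allot $n_0=\lfloor n/G\rfloor$ observations to each group. Each observation reports which cell of its group contains it, or that none does. Let $Y_\gamma$ be the frequency of the cell $\gamma$ among its $n_0$ observations.

Let $v_\gamma$ be the vector of the averages over $h^{-1}\gamma$ of the monomials of degree at most $r$, with the constant monomial first. For a set $T$ of cells, define

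$$\Gamma_T=M^{-2}\sum_{\gamma\notin T}v_\gamma v_\gamma^{\top},\qquad 
\hat\theta(T)=\text{first coordinate of }\ \Gamma_T^{-1}h^{-2}\sum_{\gamma\notin T}v_\gamma Y_\gamma .$$

This is a local polynomial fit that ignores $T$. Let $\mathcal S$ be the family of all sets of the form "the cells met by some $q$ points and $q'$ lines". The estimate is $\hat\theta(\hat S)$, where $\hat S\in\mathcal S$ minimizes

$$\max_{S'\in\mathcal S}\,|\hat\theta(S\cup S')-\hat\theta(S)|. \tag{2}$$

**Theorem 2.2.** For all $n,m,q,q'$,

$$R^{\rm fix}\le C\ell\left[\rho+\Big(\frac{q\,q'^2}{mn}\Big)^{\frac s{s+2}}\right]. \tag{3}$$

If $q\le q'$ or $\max(q,m)\ge q'^2$, then

$$c\,\ell^{-3}\rho\le R^{\rm fix}\le C\ell\,\rho. \tag{4}$$

Comparing exponents in the two theorems gives the following statement.

**Corollary 2.1.** Let $q=\lfloor n^a\rfloor$, $q'=\lfloor n^b\rfloor$ and $m=1+\lceil n^g\rceil$, with fixed $a,b,g\ge0$. Then $R^{\rm fix}=n^{-s/(2s+2)+o(1)}$ if and only if
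$$g\ge\max(2a,4b)\qquad\text{and}\qquad\max(a,b)\le\frac s{2s+2}.$$

### 2.3. *Private observations*

Let $0<\alpha\le1$. A rule is $\alpha$-*private* if $Q_z(x)\le e^\alpha Q_z(x')$ for all $z,x,x'$. Define $R^\alpha$ like $R^{\rm fix}$, using fixed designs of $\alpha$-private rules with any finite number of classes.

**Theorem 2.3.** For all $n,q,q'$, we have $c\,\ell^{-3}\rho_\alpha\le R^\alpha\le C\ell^{1/2}\rho_\alpha$, where
$$\rho_\alpha=\min\left\{1,\Big(\frac{1+q^2+q'^3}{n\alpha^2}\Big)^{\frac s{2s+4}}\right\}.$$

## 3. ESTIMATION WITH RANDOM OR SEQUENTIAL CLASSES

In a *sequential design*, the rule $Q^i$ may depend measurably on $Z_1,\dots,Z_{i-1}$ and on a random seed. The seed is independent of the sample and known to the statistician. This allows any procedure that first searches for the jumps from the recorded classes and then avoids them. Let $R^{\rm seq}$ be the corresponding minimax risk, and put
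$$V=1+q+q'^2.$$

**Theorem 3.1.** For all $n,m,q,q'$,

$$c\min\left\{1,\Big(\frac V{mn}\Big)^{\frac s{2s+2}}\right\}\le R^{\rm seq}\le C\min\left\{1,\Big(\frac Vn\Big)^{\frac s{2s+2}}\right\}.$$

The upper bound is attained with two classes, namely a square and its complement, and the squares depend only on the seed.

**Remark 3.1.** For bounded $m$ the two bounds agree. Uniformly consistent estimation is then possible exactly when $q=o(n)$ and $q'=o(\sqrt n)$. The exact order $n^{-s/(2s+2)}$ is kept exactly when $q$ and $q'$ stay bounded. In this sense, the restriction to small $q$ and $q'$ is necessary for every method with a bounded number of classes and unknown locations.

## 4. PROOFS

### 4.1. *Preliminaries*

We identify a density with its measure, and write $\tau(F)=\int F\,d\tau$.

Fix a smooth probability density $\psi$ supported in the open unit disc, with $\psi(0)>0$. For $0<h\le1$ put $\psi_h=h^{-2}\psi(\cdot/h)$. Fix probability densities $g_0,g_1\in\Sigma(s,L/4)$ such that $g_0\ge c$ and $g_1=0$ on the unit disc. They can be obtained by dilating and translating $\psi$.

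For a positive measure $\sigma$ of mass at most $1/2$, define the probability measure

$$\mu_\sigma=\tfrac14g_0+\big(\tfrac34-\sigma(\mathbb R^2)\big)g_1+\sigma\ \ge\ \mu_*:=\tfrac14(g_0+g_1).$$

Call such a $\sigma$ *admissible* if it is the sum of a singular part as in (1) and of $\varepsilon'\psi_h$, with $0\le\varepsilon'\le c_0h^{s+2}$. If the constant $c_0\le 1/2$ is small enough, then $\mu_\sigma\in\mathcal M$ and

$$f(0)=\tfrac14g_0(0)+\varepsilon'\psi(0)h^{-2}. \tag{5}$$

In the lower bounds we may assume that every $Q_z$ is positive. Indeed, replacing $Q_z$ by $(1-\eta)Q_z+\eta/m$ changes the law of the data by at most $n\eta$ in total variation, and preserves privacy. Estimates may be truncated to $[0,L]$, and our constants do not depend on $\eta$, so we can let $\eta\to0$.

For a rule $Q$, put $\tilde Q_z=Q_z-g_1(Q_z)$. Then

$$\mu_\sigma(Q_z)-\mu_{\sigma'}(Q_z)=(\sigma-\sigma')(\tilde Q_z),\qquad\sum_z\tilde Q_z=0,\qquad\sum_z|\tilde Q_z|\le2 .$$

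For a finite complex measure $\tau$ and for $\xi\in\mathbb R^2$, define

$$\|\tau\|_Q^2=\sum_z\frac{|\tau(\tilde Q_z)|^2}{\mu_*(Q_z)},\qquad 
I_Q=\int\|\delta_x\|_Q^2\,\psi_h(x)\,dx,\qquad 
H_Q(\xi)=\big\|e^{\mathrm i\xi\cdot x/h}\psi_h(x)\,dx\big\|_Q^2 .$$

The next lemma is a Fourier form of the trace and operator norm bounds of (Acharya, Canonne and Tyagi, 2020).

**Lemma 4.1.** For every rule with $m$ classes,
$$I_Q\le Cmh^{-2},\qquad\int H_Q(\xi)\,d\xi\le CI_Q,\qquad\sup_\xi H_Q(\xi)\le Ch^{-2}.$$

*Proof.* We have $\psi_h+g_1\le Ch^{-2}\mu_*$ and $\tilde Q_z^2\le Q_z+g_1(Q_z)$. Hence $\psi_h(\tilde Q_z^2)\le Ch^{-2}\mu_*(Q_z)$, which gives the first bound. The second follows from Plancherel's identity for the functions $y\mapsto\psi(y)\tilde Q_z(hy)$, since $\psi^2\le C\psi$.

For the third, the numerator of the term $z$ of $H_Q(\xi)$ is $|\mu_*(kQ_z)|^2$, where $k$ does not depend on $z$ and $|k|\mu_*\le\psi_h+g_1$. By the Cauchy–Schwarz inequality, this term is at most $\mu_*(|k|^2Q_z)$. The sum over $z$ is at most $\mu_*(|k|^2)\le Ch^{-2}$. ∎

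**Lemma 4.2.** Let $\sigma_0=\varepsilon\psi_h$ with $\varepsilon\le c_0h^{s+2}$, and let $\sigma$ be a random admissible measure with no continuous part. Suppose that $n\,\mathrm E\|\sigma-\sigma_0\|_Q^2\le1/2$ for every rule $Q$ that a given sequential design can use. Then every estimate based on that design has maximal risk at least $c\,\varepsilon h^{-2}$.

*Proof.* Let $P_\sigma$ be the joint law of the seed and the classes under $\mu_\sigma$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(P_{\sigma_0}\|P_\sigma)\le\sum_i\mathrm E_{\sigma_0}\|\sigma-\sigma_0\|^2_{Q^i}.$$
The law of $Q^i$ on the right does not depend on $\sigma$, so the average over $\sigma$ is at most $1/2$. By convexity and Pinsker's inequality, $P_{\sigma_0}$ is within total variation $1/2$ of the mixture of the $P_\sigma$. Le Cam's testing argument and (5) finish the proof. ∎

Take $\sigma=0$, so that $\|\sigma-\sigma_0\|_Q^2=\varepsilon^2H_Q(0)$. With $h=n^{-1/(2s+2)}$ and $\varepsilon=ch^{s+2}$, we recover the classical bound

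$$R^{\rm fix}\ge R^{\rm seq}\ge c\,n^{-s/(2s+2)}. \tag{6}$$

### 4.2. *Proof of the theorem 2.1*

Consider a fixed design. For a real signed measure $\tau$ with total variation norm $|\tau|$, put
$$\|\tau\|^2=\sum_i\|\tau\|^2_{Q^i},\qquad N(\tau)=\min\{\|\tau\|,\,2n|\tau|\}.$$
For a test $\chi(Z_1,\dots,Z_n)\in[0,1]$, put
$$\Phi(\sigma)=\sum_{z_1,\dots,z_n}\chi(z_1,\dots,z_n)\prod_i\mu_\sigma(Q^i_{z_i}).$$
This is the expectation of the test under $\mu_\sigma$. The formula extends it to a polynomial in the signed measure $\sigma$.

**Lemma 4.3.** Let $\sigma$ be positive, with mass at most $1/2$. Then $\Phi(\sigma+w\tau)=\sum_jb_jw^j$, where $|b_j|\le N(\tau)^j/\sqrt{j!}$.

*Proof.* Under $\mu_\sigma$, the variables $U_i=\tau(\tilde Q^i_{Z_i})/\mu_\sigma(Q^i_{Z_i})$ are independent and centered. They satisfy $\mathrm EU_i^2\le\|\tau\|^2_{Q^i}$ and $\mathrm E|U_i|\le2|\tau|$.

Since $\Phi(\sigma+w\tau)=\mathrm E[\chi\prod_i(1+wU_i)]$, we have $b_j=\mathrm E[\chi\,e_j]$, where $e_j$ is the elementary symmetric polynomial of degree $j$ in the $U_i$. Its monomials are orthogonal, so $\mathrm Ee_j^2\le\|\tau\|^{2j}/j!$. Also $\mathrm E|e_j|\le(2n|\tau|)^j/j!$. ∎

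The main lemma exchanges a smooth bump for singular components without the test noticing. Put $B=\max(1,4\sup\psi)$. Let $(\kappa_t)$ be a measurable family of positive measures of mass at most $B$, and let $\lambda$ be a probability on the indices, such that
$$\int\kappa_t\,\lambda(dt)=\psi_h .$$
We consider two cases:

* all the $\kappa_t$ are point masses, and $k=q$;
* each $\kappa_t$ has a smooth compactly supported density on a nonvertical line, and $k=q'$.

Split the indices into $J\le k/2$ blocks of probability $1/J$, and choose an index $t_j$ in each block. For $t$ in block $j$, put $\tau_t=\kappa_t-\kappa_{t_j}$.

**Lemma 4.4.** There is an absolute constant $k_0$ with the following property. If $k\ge k_0$ and

$$h^{s+2}\int N(\tau_t)\,\lambda(dt)\le A_0k, \tag{7}$$

then every estimate has maximal risk at least $c'(\log k)^{-3}h^s$, where $c'>0$ depends only on $s,L,A_0$.

*Proof. Step 1: parameters.* Put
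$$K=\lceil4\log k\rceil,\quad\beta=\frac1{2B},\quad\Lambda=\frac{4JK}\beta,\quad p(t)=\frac1{N(\tau_t)+\Lambda},\quad\varepsilon=c_1K^{-3}h^{s+2}.$$
By (7), we have $\varepsilon\int p^{-1}d\lambda\le c_1(A_0+4B)k/K^2$. We can therefore choose $c_1\le c_0$, depending only on $s,L,A_0$, so that

$$K^2\varepsilon\int p^{-1}d\lambda\le\frac k{20},\qquad K^2\varepsilon\le\frac\beta8 . \tag{8}$$

Markov's inequality for polynomials states that $|P'(0)|\le2K^2\max_{[0,1]}|P|$ when $\deg P\le K$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta$ on $[0,1]$, of total variation at most $2K^2$, such that

$$\int w\,\zeta(dw)=1,\qquad\int w^j\,\zeta(dw)=0\quad(j=0,2,3,\dots,K). \tag{9}$$

Its positive and negative parts $\zeta_\pm$ have the same mass, which is at most $K^2$.

*Step 2: a path of priors.* For $0\le u\le1$, let $\Pi_u$ be a Poisson process of pairs $(t,w)$ with intensity
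$$\nu_u=\varepsilon\,p(t)^{-1}\lambda(dt)\,\big((1-u)\zeta_-+u\zeta_+\big)(dw).$$
For a finite configuration $\Pi$, put
$$\sigma(u,\Pi)=\frac\beta J\sum_j\kappa_{t_j}+(1-u)\,\varepsilon\int\tau_t\,\lambda(dt)+\sum_{(t,w)\in\Pi}w\,p(t)\,\tau_t .$$
Its continuous part is $(1-u)\varepsilon\psi_h$.

Let $W_j$ be the sum of $w\,p(t)$ over the points of $\Pi$ with $t$ in block $j$. Call $\Pi$ *good* if it has at most $k/2$ points and $\Lambda W_j\le2K$ for all $j$. For good $\Pi$, the coefficient of $\kappa_{t_j}$ is at least
$$\frac\beta J-\frac\varepsilon J-\frac\beta{2J}\ge0.$$
The coefficients of $\psi_h$ and of the singular components add up to $\beta$, so the mass is at most $B\beta=1/2$. There are at most $k$ singular components. Hence $\sigma(u,\Pi)$ is admissible.

Call $\Pi$ *very good* if it has at most $k/2-1$ points and $\Lambda W_j\le2K-1$ for all $j$. Since $\Lambda p\le1$, a very good configuration remains good when any one point is added.

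A Poisson sum $S$ with jumps in $[0,1]$ satisfies $\mathrm Ee^S\le e^{2\mathrm ES}$. By (8), the mean number of points of $\Pi_u$ is at most $k/20$, and $\mathrm E\Lambda W_j\le\Lambda\varepsilon K^2/J\le K/2$. Therefore

$$\mathrm P(\Pi_u\text{ is not very good})\le p_0:=e^{1-2k/5}+ke^{1-K}\le Ck^{-3}. \tag{10}$$

*Step 3: no test detects the motion along the path.* Define
$$\Psi(u,\Pi)=\Phi(\sigma(u,\Pi))\,1_{\{\Pi\text{ good}\}}\in[0,1],\qquad F(u)=\mathrm E\Psi(u,\Pi_u).$$
For good $\Pi$, let $b_j(t)$ be the coefficients of the polynomial $w\mapsto\Phi(\sigma(u,\Pi)+w\,p(t)\tau_t)$. For other $\Pi$, set $b_j(t)=0$. Lemma 4.3 gives $|b_j(t)|\le1/\sqrt{j!}$. Moreover,
$$\partial_u\Psi=-\varepsilon\int p(t)^{-1}b_1(t)\,\lambda(dt),$$
which is bounded uniformly in $u$ and $\Pi$.

Write $F(u)=e^{-|\nu_u|}\sum_j\frac1{j!}\int\Psi\,d\nu_u^{\otimes j}$. The intensity is affine in $u$ and has constant finite mass, so the series can be differentiated term by term. This gives
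$$F'(u)=\varepsilon\int p(t)^{-1}\,\mathrm E\Delta(t)\,\lambda(dt),\qquad
\Delta(t)=\int\Psi(u,\Pi_u+\delta_{(t,w)})\,\zeta(dw)-b_1(t).$$
We always have $|\Delta(t)|\le3K^2$. If $\Pi_u$ is very good, then (9) cancels all the terms of degree at most $K$, and
$$|\Delta(t)|=\Big|\sum_{j>K}b_j(t)\int w^j\zeta(dw)\Big|\le2K^2\sum_{j>K}\frac1{\sqrt{j!}}\le CK^2e^{-K}.$$
By (8) and (10), $|F'(u)|\le Ck(e^{-K}+p_0)\le Ck^{-2}$. The constants here and in (10) are absolute.

*Step 4: conclusion.* By (5), the value of $f(0)$ at $u=0$ exceeds its value at $u=1$ by $\varepsilon\psi(0)h^{-2}$. Let $\chi$ indicate that the estimate is at least the midpoint of these two values.

Suppose that, for every $\mu\in\mathcal M$, the error is at least half this gap with probability at most $1/4$. Then $F(0)\ge\frac34(1-p_0)$ and $F(1)\le\frac14$. For large $k$ this contradicts Step 3. The maximal risk is therefore at least $\varepsilon\psi(0)/(4h^2)$. ∎

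We now apply the lemma to the two kinds of components.

**a) Jump points.** Suppose that $q\ge k_0$. Take $\kappa_t=\delta_t$, $\lambda=\psi_h$ and $J=1$. Choose $t_1$ with $\|\delta_{t_1}\|^2\le\sum_iI_{Q^i}$. Lemma 4.1 gives
$$\int N(\tau_t)\,\lambda(dt)\le C\min\{\sqrt{nm}/h,\ n\}.$$
Thus (7) holds, with a constant $A_0$, whenever

$$h^{2s+2}\le\frac{q^2}{mn}\qquad\text{or}\qquad h^{s+2}\le\frac qn . \tag{11}$$

**b) Lines.** Suppose that $q'\ge k_0$. For $0<\theta<\pi$, let $e_\theta=(\cos\theta,\sin\theta)$. Cut the bump into parallel, nonvertical slices:
$$\kappa_{\theta,t}(F)=2\int\psi(te_\theta+ve_\theta^\perp)\,F\big(h(te_\theta+ve_\theta^\perp)\big)\,dv,\qquad t\in\mathbb R.$$
These measures have mass at most $B$ and vanish for $|t|\ge1$. If $\lambda$ is uniform on $[-1,1]$, their average is $\psi_h$.

Put $H=\sum_iH_{Q^i}$. The Fourier transform of $t\mapsto\kappa_{\theta,t}(\tilde Q_z)$ at $\omega$ equals $2\int e^{\mathrm i\omega e_\theta\cdot y}\psi(y)\tilde Q_z(hy)\,dy$. Plancherel's identity in $t$ and polar coordinates give, for every real $d$,

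$$\int_0^\pi\!\!\int_{\mathbb R}\|\kappa_{\theta,t+d}-\kappa_{\theta,t}\|^2\,dt\,d\theta=\frac2\pi\int_{\mathbb R^2}\frac{|e^{\mathrm id|\xi|}-1|^2}{|\xi|}\,H(\xi)\,d\xi . \tag{12}$$

We bound the right side in two ways, using Lemma 4.1. First, $|e^{\mathrm ix}-1|^2\le2|x|$, so it is at most
$$C|d|\int H\le Cnm|d|h^{-2}.$$
Second, splitting the integral at $|\xi|=\sqrt m$ shows that it is at most
$$C\sqrt m\,\sup H+\frac C{\sqrt m}\int H\le Cn\sqrt m\,h^{-2}.$$

Divide $[-1,1]$ into $J=\lfloor q'/2\rfloor$ equal intervals. If each $t_j$ is drawn uniformly from its interval, then
$$\mathrm E\int\|\tau_t\|^2\lambda(dt)\le\frac J4\int_{|d|\le2/J}\int_{\mathbb R}\|\kappa_{\theta,t+d}-\kappa_{\theta,t}\|^2\,dt\,dd .$$
Averaging over $\theta$, we find a direction and indices $t_j$ for which

$$\int\|\tau_t\|^2\lambda(dt)\le\frac{Cn}{h^2}\min\Big\{\frac m{q'},\sqrt m\Big\}. \tag{13}$$

Also $N(\tau_t)\le4Bn$. Thus (7) holds, with a constant $A_0$, whenever

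$$h^{2s+2}\le\frac1n\max\Big\{\frac{q'^3}m,\frac{q'^2}{\sqrt m}\Big\}\qquad\text{or}\qquad h^{s+2}\le\frac{q'}n . \tag{14}$$

Apply Lemma 4.4 with the largest $h\le1$ allowed by (11), and then with the largest allowed by (14). If $q<k_0$ or $q'<k_0$, the corresponding terms of $\rho$ are already covered by (6). The maximum of these lower bounds and (6) is at least $c\ell^{-3}\rho$. ∎

### 4.3. *Proof of the theorem 2.2*

The estimate $0$ has risk at most $L$. So there is nothing to prove when the claimed rate is bounded below by a constant.

We first check that (3) implies (4). If $q\le q'$ or $q\ge q'^2$, then $qq'^2/m\le D$. If $m\ge q'^2$, then $qq'^2/m\le q$. In each case the last term of (3) is at most $\rho$ when $\rho<1$.

It is enough to prove (3) for $m\le m_0:=2+q^2+q'^4$. For larger $m$ we use only $m_0$ classes, for which $D\le3$ and (4) applies. Thus $\log M\le C\ell$.

We have $G\le4M^2/m\le CD$, so we may assume that $n\ge G$. Then $1/n_0\le8M^2/(mn)$. We choose
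$$h=\max\left\{\Big(\frac Dn\Big)^{\frac1{2s+2}},\Big(\frac{q+q'}n\Big)^{\frac1{s+2}},\Big(\frac{qq'^2}{mn}\Big)^{\frac1{s+2}}\right\},$$
and we may assume that $h\le1$.

*The fits are well defined.* A line meets at most $2M$ cells. The union $T$ of two members of $\mathcal S$ therefore has at most $(2A^{-2}+4A^{-1})M^2$ cells. The vectors $v_\gamma$ are bounded. As $M\to\infty$, the matrix $\Gamma_\emptyset$ tends to the positive definite Gram matrix of the monomials on $[0,1]^2$. For large $A$, all these matrices $\Gamma_T$ thus have uniformly bounded inverses.

*Reduction to clean cells.* Let $S_0\in\mathcal S$ correspond to the true points and lines. Call the cells outside $S_0$ *clean*, and put
$$\Delta_0=\max_{S\in\mathcal S}|\hat\theta(S_0\cup S)-f(0)|.$$
The criterion (2) is at most $2\Delta_0$ at $S_0$, and hence also at $\hat S$. Taking $S'=S_0$ gives $|\hat\theta(\hat S)-f(0)|\le3\Delta_0$.

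For a clean cell, Taylor's formula gives $\mu(\gamma)=h^2M^{-2}(v_\gamma^\top b+O(h^s))$. Here the vector $b$ does not depend on $\gamma$, and its first coordinate is $f(0)$. With $E_\gamma=Y_\gamma-\mu(\gamma)$, it follows that

$$\Delta_0\le Ch^s+Ch^{-2}\max_{S\in\mathcal S}\Big|\sum_{\gamma\notin S_0\cup S}v_\gamma E_\gamma\Big| . \tag{15}$$

*The random term.* Consider a fixed set of at most $t$ clean cells. The sum of $v_\gamma E_\gamma$ over this set is a sum of independent centered vectors bounded by $C/n_0$. Their total variance is at most $Cth^2/(M^2n_0)\le Cth^2/(mn)$. By Bernstein's inequality and a union bound, the maximum over $\mathcal N$ such sets has $L^2$ norm at most

$$Ch\sqrt{\frac{t\log(2\mathcal N)}{mn}}+\frac{C\log(2\mathcal N)}{n_0}. \tag{16}$$

The sum in (15) is the sum over all clean cells, minus the sum over the clean cells met by $q'$ lines, minus at most $q$ single terms.

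The cells met by a line are determined by the signs of its equation at the $(M+1)^2$ grid vertices. There are at most $CM^4$ such sign patterns. For the second part, which is absent if $q'=0$, we may therefore take $t=2Mq'$ and $\log(2\mathcal N)\le Cq'\ell$.

Applying (16) to the three parts, we see that the maximum in (15) has $L^2$ norm at most

$$\frac{Ch}{\sqrt{mn}}\Big(M+q'\sqrt{M\ell}+q\sqrt\ell\Big)+\frac{C\ell(1+q+q')M^2}{mn}. \tag{17}$$

Young's inequality gives $q'^2\sqrt q\le q'^3+q^2$. Hence
$$\frac{M^2+q'^2M+q^2}m\le CD,\qquad\frac{(1+q+q')M^2}m\le C\Big(D+q+q'+\frac{qq'^2}m\Big).$$
We conclude that
$$(\mathrm E\Delta_0^2)^{1/2}\le C\left[h^s+\frac1h\sqrt{\frac{\ell D}n}+\frac\ell{nh^2}\Big(D+q+q'+\frac{qq'^2}m\Big)\right]\le C\ell h^s .\qquad∎$$

### 4.4. *Proof of the theorem 2.3*

For a private rule, $|\tilde Q_z|\le(e^\alpha-1)\inf Q_z$ and $\mu_*(Q_z)\ge\frac12\inf Q_z$. Since $\sum_z\inf Q_z\le1$, we obtain $H_Q(0)\le I_Q\le C\alpha^2$, whatever the number of classes.

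We repeat the lower bounds with this estimate of $I_Q$.

* Lemma 4.2, with $\sigma=0$ and $\varepsilon=ch^{s+2}$, applies if $h^{s+2}\le1/(\alpha\sqrt n)$.
* For points, $\int N(\tau_t)\,d\lambda\le C\alpha\sqrt n$. So (7) holds if $h^{s+2}\le q/(\alpha\sqrt n)$.
* For lines, (12) is at most $Cn\alpha^2|d|$, so the right side of (13) becomes $Cn\alpha^2/q'$. So (7) holds if $h^{s+2}\le q'^{3/2}/(\alpha\sqrt n)$.

These three bounds give $R^\alpha\ge c\ell^{-3}\rho_\alpha$.

For the upper bound, take $M=\lceil A(1+\sqrt q+q')\rceil$ and use randomized response, as in (Duchi, Jordan and Wainwright, 2018). Each observation reports all its $M^2$ cell indicators, each flipped independently with probability $1/(1+e^{\alpha/2})$. Two points differ in at most two indicators, so this rule is $\alpha$-private.

Let $Y_\gamma$ be the affine function of the reported frequency that has mean $\mu(\gamma)$, and use the estimate (2). Apply Hoeffding's lemma to the flips given the sample, and then to the sample. It shows that each coordinate of a sum of $v_\gamma E_\gamma$ over $t$ cells is sub-Gaussian with variance parameter $Ct/(n\alpha^2)$. Consequently (17) is replaced by
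$$\frac C{\alpha\sqrt n}\Big(M+q'\sqrt{M\ell}+q\sqrt\ell\Big)\le C\sqrt{\frac{\ell(1+q^2+q'^3)}{n\alpha^2}} .$$
If $\rho_\alpha<1$, take $h^s=\rho_\alpha$ in (15). Otherwise use the estimate $0$. ∎

### 4.5. *Proof of the theorem 3.1*

**Lower bound.** Let $h^{2s+2}=\min\{1,V/(mn)\}$, $\varepsilon=ch^{s+2}$ and $\sigma_0=\varepsilon\psi_h$. We construct a random singular measure $\sigma$ as in (1), of mass at most $C\varepsilon$, such that

$$\mathrm E\|\sigma-\sigma_0\|_Q^2\le\frac{C\varepsilon^2m}{Vh^2}\qquad\text{for every rule }Q. \tag{18}$$

For small $c$, Lemma 4.2 then gives the result. We distinguish three cases, at least one of which holds.

1) If $V\le300$, take $\sigma=0$ and use $H_Q(0)\le Ch^{-2}$.

2) If $q\ge V/3$, take $\sigma=(\varepsilon/q)\sum_{j\le q}\delta_{x_j}$, where the $x_j$ are independent with density $\psi_h$. The left side of (18) is at most $\varepsilon^2I_Q/q$.

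3) If $q'^2\ge V/3>100$, we use a grating with a random frequency, in the spirit of the hidden coordinate argument of (Shamir, 2014). Put $\Omega=q'/5$. Draw $\xi$ uniformly from the annulus $\Omega\le|\xi|\le2\Omega$ and, independently, $\omega$ uniformly from $[0,1]$. Define
$$\sigma(F)=\frac\varepsilon{|\xi|}\sum_{j\in\mathbb Z}\int_{\{\xi\cdot y=\omega+j\}}\psi(y)F(hy)\,dl(y),$$
where $dl$ is arc length. At most $4\Omega+1\le q'$ of these lines meet the unit disc. They are almost surely nonvertical, and the mass of $\sigma$ is at most $C\varepsilon$.

By Fubini's theorem, for $k\in\mathbb Z$,
$$\int_0^1\sigma(F)e^{2\pi\mathrm ik\omega}\,d\omega=\varepsilon\int e^{2\pi\mathrm ik\xi\cdot y}\psi(y)F(hy)\,dy .$$
The coefficient with $k=0$ is $\sigma_0(F)$. Parseval's identity gives
$$\mathrm E\|\sigma-\sigma_0\|_Q^2=\varepsilon^2\sum_{k\ne0}\mathrm EH_Q(2\pi k\xi)\le\frac{C\varepsilon^2}{\Omega^2}\sum_{k\ne0}\frac1{k^2}\int H_Q .$$
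Now (18) follows from Lemma 4.1.

**Upper bound.** We may assume that $V<n$. Put $h=(V/n)^{1/(2s+2)}$ and $M=\lceil A\sqrt V\rceil$. Let $d_r$ be the dimension of the space of polynomials of degree at most $r$. Fix nodes $y_1,\dots,y_{d_r}\in[0,1]^2$ at which the values of such a polynomial determine it.

Draw $U$ uniformly from $[0,1]^2$, and consider the squares
$$B_j=h\big(y_j+U+[0,1/M]^2\big).$$
A given point belongs to $B_j$ with probability at most $M^{-2}$. A given line meets $B_j$ with probability at most $2/M$. For large $A$, all the squares therefore avoid the singular part with probability at least $19/20$.

For a polynomial $P$ of degree at most $r$, let $\bar P(y)$ be its average over $y+U+[0,1/M]^2$. The map $P\mapsto\bar P$ is the identity plus a uniformly bounded map that lowers the degree. Its inverse is thus uniformly bounded. Hence there are weights $|\omega_j(U)|\le C$ such that $P(0)=\sum_j\omega_j(U)\bar P(y_j)$ for all such $P$.

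Given a budget $n'\in[d_r,n]$, ask $\lfloor n'/d_r\rfloor$ observations whether they lie in $B_j$, for each $j$. Let $Y_j$ be the resulting frequencies, and form the estimate $M^2h^{-2}\sum_j\omega_j(U)Y_j$.

Given a value of $U$ for which the squares avoid the singular part, the bias is at most $Ch^s$. The variance is at most $CV/(n'h^2)=Ch^{2s}n/n'$. By Chebyshev's inequality, with probability at least $9/10$ the error is at most

$$C_1h^s\sqrt{n/n'} . \tag{19}$$

If $0<n'<d_r$, use the estimate $0$. For large $C_1$ the bound (19) then always holds, since $h^s\sqrt{n/n'}\ge d_r^{-1/2}$.

To pass to mean square error without a logarithmic loss, we intersect confidence intervals, as in Lepski's method and in (Devroye, Lerasle, Lugosi and Oliveira, 2016). For each $k\ge1$, take the median of $k$ independent copies of the estimate, each with its own $U$ and with budget $n'=n/(2k^3)$. The total budget is $\sum_kn/(2k^2)<n$.

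Let $\mathcal I_k$ be the closed interval centered at this median, with radius $C_1h^s\sqrt{2k^3}$. Hoeffding's inequality gives $\mathrm P(f(0)\notin\mathcal I_k)\le e^{-ck}$. Let $\hat k$ be the least $k$ for which $\bigcap_{j\ge k}\mathcal I_j$ is nonempty. The final estimate is the left endpoint of this intersection.

Let $k^*$ be the least $k$ such that $f(0)\in\mathcal I_j$ for all $j\ge k$. Then $\mathrm P(k^*>k)\le Ce^{-ck}$ and $\hat k\le k^*$. Both the estimate and $f(0)$ belong to $\mathcal I_{k^*}$. The mean square error is therefore at most $Ch^{2s}\,\mathrm E(k^*)^3\le Ch^{2s}$. ∎

## 5. EXAMPLE

Take $s=2$, the smoothness considered in (Sabre, 2003). Suppose that the singular part consists either of $\lfloor n^{1/4}\rfloor$ points or of $\lfloor n^{1/4}\rfloor$ lines. The theorems give the following minimax errors. The three rows for unknown locations with a fixed design hold up to logarithmic factors.

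| Locations and design | Points | Lines |
|---|---|---|
| Known, three classes | $n^{-1/3}$ | $n^{-1/3}$ |
| Unknown, fixed design, $m=2$ | $n^{-1/6}$ | $n^{-1/12}$ |
| Unknown, random or sequential design, $m=2$ | $n^{-1/4}$ | $n^{-1/6}$ |
| Unknown, fixed design, $m=\lceil\sqrt n\,\rceil$ | $n^{-1/3}$ | $n^{-1/4}$ |
| Unknown, fixed design, $m=n$ | $n^{-1/3}$ | $n^{-1/3}$ |

Three questions are not settled here. We do not determine the exact powers of $\ell$. We do not know whether the last term of (3) is needed when $q'<q<q'^2$ and $m<q'^2$. Finally, Theorem 3.1 determines the sequential rate only for bounded $m$.

## REFERENCES

J. ACHARYA, C.L. CANONNE, A.V. SINGH, H. TYAGI, (2021), *Optimal rates for nonparametric density estimation under communication constraints*, arXiv:2107.10078.

J. ACHARYA, C.L. CANONNE, H. TYAGI, (2020), *Inference under information constraints I: lower bounds from chi-square contraction*, IEEE Transactions on Information Theory, 66.

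J. AKONOM, (1978), *Estimation de la densité de la partie continue d'une probabilité mixte*, Thèse de 3ème cycle, Université des Sciences et Techniques de Lille.

L.P. BARNES, Y. HAN, A. ÖZGÜR, (2020), *Lower bounds for learning distributions under communication constraints via Fisher information*, Journal of Machine Learning Research, 21.

A. CARPENTIER, S. DELATTRE, E. ROQUAIN, N. VERZELEN, (2021), *Estimating minimum effect with outlier selection*, Annals of Statistics, 49.

L. DEVROYE, M. LERASLE, G. LUGOSI, R.I. OLIVEIRA, (2016), *Sub-Gaussian mean estimators*, Annals of Statistics, 44.

J.C. DUCHI, M.I. JORDAN, M.J. WAINWRIGHT, (2018), *Minimax optimal procedures for locally private estimation*, Journal of the American Statistical Association, 113.

Y. ISSARTEL, (2026), *Functional estimation under local differential privacy: general lower bounds and applications to entropy and power sums*, arXiv:2611.25063.

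O. LEPSKI, A. NEMIROVSKI, V. SPOKOINY, (1999), *On estimation of the $L_r$ norm of a regression function*, Probability Theory and Related Fields, 113.

M. LI, T.B. BERRETT, Y. YU, (2023), *On robustness and local differential privacy*, Annals of Statistics, 51.

H. LIU, C. GAO, (2019), *Density estimation with contamination: minimax rates and theory of adaptation*, Electronic Journal of Statistics, 13.

F. NATTERER, (1986), *The mathematics of computerized tomography*, Teubner and Wiley.

R. SABRE, (2003), *Nonparametric density estimation of continuous part of a mixed measure*, Statistica, 63, n. 3.

R. SABRE, (2010), *Tests and asymptotic normality for mixed bivariate measure*, Statistica, 70, n. 2.

A. SAHA, A. RAMDAS, (2025), *Density estimation with atoms, and functional estimation for mixed discrete-continuous data*, arXiv:2508.01706.

O. SHAMIR, (2014), *Fundamental limits of online and distributed algorithms for statistical learning and estimation*, Advances in Neural Information Processing Systems, 27.

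B. SZABÓ, L. VUURSTEEN, H. VAN ZANTEN, (2023), *Optimal high-dimensional and nonparametric distributed testing under communication constraints*, Annals of Statistics, 51.

## SUMMARY

*Limits of density estimation from grouped data for a mixed measure with unknown jump points and lines*

A planar law is the sum of an $s$-Hölder density, at most $q$ unknown atoms, and measures on at most $q'$ unknown lines. We estimate the density at a point from $n$ observations, each reduced to one of $m$ classes. For classes fixed in advance, we prove a minimax lower bound in which $n$ is divided by $1+(q^2+q'^3)/m+q'^2/\sqrt m$, up to logarithms of $q+q'$. The bound is attained up to such logarithms when $q\le q'$ or $\max(q,m)\ge q'^2$. For bounded $m$ and random or sequential classes, the divisor is $1+q+q'^2$ up to constants. For locally private rules fixed in advance, with privacy level at most one, we find the minimax rate up to logarithms for all $q$ and $q'$.
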